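# Dimension-Free and Fast Generalization in Entropy-Regularized GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reshetova, Bai, Wu and Özgür showed that entropic and Sinkhorn GANs with Lipschitz generators have generalization error $O_d(\lambda^{-\lceil 5d/4\rceil-2}n^{-1/2})$, where $n$ is the sample size, $\lambda\le1$ the regularization strength and $d$ the dimension of the data. We remove $d$ from this bound without adding any assumption. For latent dimension $r\ge2$, the error is at most $\min\{\lambda^{1-r/2}n^{-1/2},\,n^{-1/r}\}$ up to logarithmic factors, and we prove a matching minimax lower bound. We then show that the Sinkhorn GAN beats $n^{-1/2}$ when the generator class fits the target well. If the class contains the target and the latent variable is uniform, the error is $O_r(\lambda^{-r/2-5}/n)$, so accuracy $\epsilon$ requires $O(1/\epsilon)$ samples instead of $O(1/\epsilon^2)$. For a Gaussian latent variable the same holds up to logarithms.

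## 1 Introduction

A Generative Adversarial Network (GAN) fits a distribution on $\mathbb R^d$ by the image of a known distribution on $\mathbb R^r$, usually with $r\ll d$. Two common losses for this task are the entropy-regularized Wasserstein distance (Cuturi, 2013) and the Sinkhorn divergence (Genevay et al., 2018).

Reshetova et al. (2021), building on Mena and Niles-Weed (2019), proved that both losses generalize at the parametric rate. Their Theorem 4 concerns sub-Gaussian distributions and star-shaped classes of Lipschitz generators. It bounds the expected generalization error by
$$K_d\,\lambda n^{-1/2}\bigl(1+(2\tau^2/\lambda)^{\lceil 5d/4\rceil+3}\bigr),\tag{1}$$
where $\tau^2$ is a sub-Gaussian parameter. Their Theorem 3 is the analogue for linear generators. For small $\lambda$, (1) is informative only when $n$ is exponential in $d$.

Much more is now known about estimating the entropic cost between two *fixed* distributions. Stromme (2023) and Groppe and Hundrieser (2024) showed that the smaller of the two intrinsic dimensions governs the error. Leung et al. (2026) found the minimax rate $\min\{\lambda^{1-d/4}n^{-1/2},n^{-2/d}\}$ for $d>4$, up to logarithms. Rates of order $1/n$ are known for the Sinkhorn divergence between a distribution and its empirical measure, with a constant exponential in $1/\lambda$ (del Barrio et al., 2023). They are also known for the bias of the empirical cost, with constant $\lambda^{-4d-2}$ under density assumptions (González-Sanz et al., 2026).

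These results do not give a bound for GANs in terms of $r$, because the generated distribution, including its support, is chosen after seeing the data. The closest result of that kind is due to Luise et al. (2020), who also allow the latent distribution to be learned. They obtain $O_r(\lambda^{-\lceil5r/4\rceil-3}n^{-1/2})$ for the Sinkhorn GAN when the target belongs to the model and the generators have $\lceil r/2\rceil+1$ bounded derivatives.

In this paper we improve (1) in two directions. Section 3 determines, up to logarithms, the best bound that does not involve $d$. It needs neither smooth generators nor a low-dimensional target. Section 4 proves an oracle inequality for the Sinkhorn GAN that interpolates between $n^{-1/2}$ and $1/n$, with constants polynomial in $1/\lambda$.

## 2 Preliminaries

We write $\nu f=\int f\,d\nu$, and $\bar\nu$ for the mean of $\nu$. The norm $|\cdot|$ is Euclidean for vectors and Hilbert–Schmidt for tensors. Constants $C$ are universal, and constants $C_r$ depend only on $r$.

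### 2.1 Entropic Wasserstein GANs

For distributions with finite second moments, let
$$W_{2,\lambda}^2(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi|Z-Y|^2+\lambda I_\pi(Z;Y),$$
$$S_\lambda(\mu,\nu)=W^2_{2,\lambda}(\mu,\nu)-\tfrac12W^2_{2,\lambda}(\mu,\mu)-\tfrac12W^2_{2,\lambda}(\nu,\nu).$$
The latent variable is $X\in\mathbb R^r$. For a generator $G$, we denote the law of $G(X)$ by $P_G$ and its mean by $m_G$. The target is $P=P_Y$, and $Q$ is the empirical measure of $n$ independent samples from it.

The *entropic W2GAN* uses the loss $\mathcal L=W_{2,\lambda}^2$, and the *Sinkhorn W2GAN* uses $\mathcal L=S_\lambda$. The empirical solution $G_n$ is a measurable minimizer of $\mathcal L(P_G,Q)$ over a class $\mathcal G$. As in Reshetova et al. (2021), we take its existence as given. The generalization error is
$$\mathcal E(G)=\mathcal L(P_G,P)-\inf_{G'\in\mathcal G}\mathcal L(P_{G'},P).$$

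Gluing couplings and applying the data processing inequality gives
$$|W_{2,\lambda}(\mu,\nu)-W_{2,\lambda}(\mu',\nu)|\le W_2(\mu,\mu').\tag{2}$$
Feydy et al. (2019) proved that $S_\lambda\ge0$ for compact supports, and (2) extends this to all $\mu,\nu$. Centering both measures lowers either loss by exactly $|\bar\mu-\bar\nu|^2$. Hence
$$|\bar\mu-\bar\nu|^2\le S_\lambda(\mu,\nu)\le W_{2,\lambda}^2(\mu,\nu)\le\iint|x-y|^2\,d\mu\,d\nu.\tag{3}$$

Data processing also allows us to couple $Y$ with $X$ instead of $G(X)$. Both losses therefore have the form
$$\mathcal L(P_G,\nu)=c_1(G)+c_2(\nu)-V_\lambda(G,\nu),\qquad V_\lambda(G,\nu)=\sup_{\Pi(P_X,\nu)}\bigl\{2\mathbb E\langle G(X),Y\rangle-\lambda I(X;Y)\bigr\}.\tag{4}$$
Here $c_1(G)$ is $\mathbb E|G(X)|^2$ or $\mathbb E|G(X)|^2-\frac12W_{2,\lambda}^2(P_G,P_G)$, so $0\le c_1(G)\le\mathbb E|G(X)|^2$. Since mutual information is convex in the channel, $V_\lambda$ is concave in $\nu$.

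### 2.2 Dual Potentials and Power Series

The optimal coupling has density $e^{(f(x)+g(y)-|x-y|^2)/\lambda}$ with respect to $\mu\otimes\nu$. The potentials $f,g$ are integrable, are unique up to opposite constants, and satisfy $W^2_{2,\lambda}=\mu f+\nu g$ (Nutz, 2021). We extend them to $\mathbb R^d$ through the marginal equations. For measures on a compact set, $W^2_{2,\lambda}$ is continuously differentiable along line segments of measures, with gradient $(f,g)$ (Feydy et al., 2019).

To measure smoothness independently of $d$, write $F(z)=\sum_{j\ge0}\langle c_j,z^{\otimes j}\rangle$ with symmetric tensors $c_j$, and set $\|F\|_\epsilon=\sum_j|c_j|\epsilon^j$. This norm is submultiplicative, and $\|e^{\langle x,\cdot\rangle}\|_\epsilon=e^{\epsilon|x|}$. We use three consequences.

- **(N1)** Let $M,M'$ be moment generating functions of distributions on the ball of radius $1/(2\epsilon)$. Then $\|M-1\|_\epsilon\le\sqrt e-1<2/3$, and likewise for $M'$. The logarithmic series gives $\|\log M\|_\epsilon\le2$ and $\|\log M-\log M'\|_\epsilon\le3\|M-M'\|_\epsilon$.
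- **(N2)** By binomial expansion, $\|F(z_0+\cdot)\|_{\epsilon/2}\le\|F\|_\epsilon$ whenever $|z_0|\le\epsilon/2$.
- **(N3)** For $|z|\le\epsilon/2$ we have $F(z)=\langle\theta,\Phi(z)\rangle$, where $\Phi(z)=((z/\epsilon)^{\otimes j})_{j\ge0}$, $|\Phi(z)|^2\le4/3$ and $|\theta|\le\|F\|_\epsilon$.

## 3 Generalization Error of the Empirical Solution

In this section we bound the generalization error for an arbitrary sub-Gaussian target. Let $\bar r=\max\{r,2\}$.

**Theorem 1.** *Suppose $\mathbb Ee^{|X|^2/a^2}\le2$ and $\mathbb Ee^{|Y|^2/b^2}\le2$. Let $\mathcal G$ be any set of $L$-Lipschitz maps containing the zero map, and put $\ell=2+2Lab/\lambda$. For both the entropic and the Sinkhorn W2GAN,*
$$\mathbb E\,\mathcal E(G_n)\le\frac{4b^2}{\sqrt n}+C_r\frac{\lambda\,\ell^{\bar r/2}(\log\ell)^{(\bar r+5)/2}}{\sqrt n}.\tag{5}$$
*If $\lambda\le2Lab\,n^{-1/\bar r}$, the second term can be replaced by $C_rLab\,n^{-1/\bar r}(\log3n)^{(\bar r+5)/2}$.*

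Every star-shaped class contains the zero map. In the notation of Reshetova et al. (2021), where $r\le d$, we have $a^2=2r\sigma^2(X)$ and $b^2=2d\sigma^2(Y)$. Thus (5) implies (1). The target enters only through its overall scale $b$, so even when $b^2$ grows linearly in $d$, the bound is polynomial in $d$ for fixed $r$. Linear generators need no norm constraint.

**Corollary 2.** *Let $X,Y$ be as in Theorem 1, with $X$ whitened so that $\mathbb EXX^T=I_r$. Let $\mathcal G$ be a set of linear maps that is star-shaped about $0$. Then the entropic W2GAN satisfies (5) with $L=2b$ and with $Cb^2$ in place of $4b^2$.*

The next theorem shows that the exponents in Theorem 1 cannot be improved by any method of choosing a generator.

**Theorem 3.** *Let $X$ be uniform on $[0,1]^r$ or standard Gaussian. Let $m\ge1$ be an integer with $m^r\le n$ and $256\,rm\lambda\log(m^r+1)\le1$, and put $d=2m^r$. There is a star-shaped class $\mathcal G$ of $1$-Lipschitz generators with the following property. For either loss and every estimator $\hat G\in\mathcal G$, some target on the unit sphere satisfies*
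$$\mathbb E\,\mathcal E(\hat G)\ge\frac{m^{r/2-1}}{1024\,r\sqrt n}.$$

Take $m=1$ if $r\le2$, and the largest admissible $m$ otherwise. For $\lambda$ below a constant depending on $r$, the two theorems identify the worst-case minimax error as
$$\min\{\lambda^{1-\bar r/2}n^{-1/2},\ n^{-1/\bar r}\}$$
up to logarithmic factors. The worst case here ranges over all $d$. We do not claim optimality for a fixed $d$ comparable to $r$.

### 3.1 Proofs

Our first lemma combines mutual information bounds on generalization (Russo and Zou, 2016; Xu and Raginsky, 2017) with chaining by Gaussian perturbations, which Appert and Catoni (2021) introduced for $k$-means. We carry out the chaining along the heat flow. Below, $\xi$ is a standard Gaussian vector independent of the sample, and $\Delta$ is the Laplacian in $\theta$.

**Lemma 4.** *Let $F(\theta,y)$ be $C^2$ in a finite-dimensional parameter $\theta$, with $F(0,\cdot)$ and the first two $\theta$-derivatives bounded. Let $\hat\theta$ be a function of the sample with $\sum_i\log(1+\mathbb E\hat\theta_i^2)\le J$. Suppose that, for all $v\in(0,1]$,*
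$$\mathbb E(Q+P)\bigl[F(\hat\theta+\xi,\cdot)^2\bigr]\le B^2,\qquad \mathbb E(Q+P)\bigl[(\Delta F)(\hat\theta+\sqrt v\xi,\cdot)^2\bigr]\le B^2.$$
*Then $|\mathbb E(Q-P)F(\hat\theta,\cdot)|\le3B\sqrt{J/n}$.*

*Proof.* Fix $h\in L^2(P)$ and $\eta\in\mathbb R$. For independent $Y,Y'\sim P$, the variable $Z=h(Y)-h(Y')$ is symmetric, so $\mathbb Ee^{\eta Z-\eta^2Z^2/2}\le1$. Use $Z^2/2\le h(Y)^2+h(Y')^2$, Jensen's inequality in $Y'$, and independence of the samples to get
$$\mathbb E\exp\{n\eta(Q-P)h-n\eta^2(Q+P)h^2\}\le1.$$
Now let $h$ depend on a random index $\Theta$ whose mutual information with the sample is $I$. The Donsker–Varadhan inequality, optimized over $\eta$, gives
$$|\mathbb E(Q-P)h_\Theta|\le2\sqrt{I\,\mathbb E(Q+P)h_\Theta^2/n}.$$
For $\Theta=\hat\theta+\sqrt v\xi$, the Gaussian channel bound gives $I\le\frac12\sum_i\log(1+\mathbb E\hat\theta_i^2/v)\le J/(2v)$. Apply this to each term of the heat equation identity
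$$F(\theta,y)=\mathbb E_\xi F(\theta+\xi,y)-\frac12\int_0^1\mathbb E_\xi\Delta F(\theta+\sqrt v\xi,y)\,dv.\tag{6}$$
The total is at most $B\sqrt{2J/n}\,\bigl(1+\frac12\int_0^1v^{-1/2}dv\bigr)\le3B\sqrt{J/n}$. ∎

We apply the lemma to functions of the form
$$F(\theta,y)=\tau\log\sum_{j=1}^Ne^{\beta_j+\langle\theta,\Phi_j(y)\rangle},\qquad|\Phi_j|^2\le\kappa,\quad\kappa\ge1,\tag{7}$$
where $\tau,\beta_j,\Phi_j$ are deterministic. If $p_j$ are the normalized summands, then
$$|\nabla F|\le\tau\sqrt\kappa,\qquad\Delta F=\frac\tau2\sum_{i,j}p_ip_j|\Phi_i-\Phi_j|^2\le\tau\kappa.\tag{8}$$
Together with (6) and the Gaussian Poincaré inequality, this gives
$$\mathbb E_\xi\bigl(F(\theta+\xi,y)-F(\theta,y)\bigr)^2\le(2\tau\kappa)^2.\tag{9}$$

**Proposition 5.** *Suppose $\mathbb Ee^{|X|^2}\le2$, $\mathbb Ee^{|Y|^2}\le2$ and $\ell\ge2$. Put $\Psi_H=\frac12V_2(H,\cdot)$. With the supremum taken over all $\ell$-Lipschitz $H$ such that $\mathbb EH(X)=0$,*
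$$\mathbb E\sup_H|\Psi_H(Q)-\Psi_H(P)|\le C_r\,\ell^{\bar r/2}(\log\ell)^{(\bar r+5)/2}n^{-1/2}.$$

*Proof.* By Kirszbraun's theorem we may take each $H$ to be defined on all of $\mathbb R^r$. By (2), separability of $L^2(P_X)$ and monotone convergence, it suffices to treat finite families containing $0$. Considering the maximizer and the minimizer separately, it then suffices to bound $|\mathbb E[\Psi_H(Q)-\Psi_H(P)]|$ for a sample-dependent $H$.

For $t\in(0,1)$, let $\nu_t=(1-t)P+tQ$. The optimal coupling of $P_X$ and $\nu_t$ has density $e^{\langle H(x),y\rangle-\phi_t(x)-\psi_t(y)}$, where we normalize $P_X\phi_t=0$ and
$$\psi_t(y)=\log\int e^{\langle H(x),y\rangle-\phi_t(x)}dP_X(x),\qquad\phi_t(x)=\log\int e^{\langle H(x),y\rangle-\psi_t(y)}d\nu_t(y).$$
Weak duality gives $\Psi_H(\nu_s)\le\nu_s\psi_t$, with equality at $s=t$. Since $s\mapsto\Psi_H(\nu_s)$ is concave and continuous,
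$$\Psi_H(Q)-\Psi_H(P)=\int_0^1(Q-P)\psi_t\,dt.\tag{10}$$
Fix $t$ and drop it from the notation. Note that $\mathbb E\nu=P$ and $Q+P\le\nu/(t(1-t))$.

*Step 1: envelopes and tails.* Put $M=1+\log\nu(e^{|y|^2})$. Then $\mathbb Ee^M\le2e$ and $(\nu|y|^2)^{1/2}\le M$. Also $|H(x)|\le\ell(|x|+1)$ and $\mathbb E_X|H(X)|^2\le\ell^2$. Jensen's inequality gives $\psi\ge0$, and Cauchy–Schwarz gives $\nu\psi=\Psi_H(\nu)\le\ell M$. The formula for $\phi$ now yields
$$-\ell M(|x|+2)\le\phi(x)\le M+\ell^2(|x|+1)^2/4.\tag{11}$$

Let $T_k=2^kA_0\sqrt{\log\ell}$, where $A_0\ge3$ will depend only on $r$. Define
$$K_k=[-T_k,T_k)^r,\qquad\chi_k=\mathbf 1\{|y|\le T_k\},\qquad\psi^k(y)=\log\int_{K_k}e^{\langle H,y\rangle-\phi}\,dP_X.$$
Then
$$|\psi(y)|,\ |\psi^k(y)|\le U(y):=C\ell^2(|y|+M)^2,\qquad\mathbb E\,\nu(U^4)\le C\ell^8.$$
Indeed, (11) gives $\psi^k\le\psi\le\log\mathbb E_Xe^{\ell(|X|+2)(|y|+M)}$. The lower bound on $\psi^k\ge\psi^0$ follows from (11) and Jensen's inequality on $K_0$, which has probability at least $1/2$.

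Let $D=\psi-\psi^k\in[0,2U]$. Then $1-e^{-D(y)}$ is the conditional probability of $X\notin K_k$ given $Y=y$. Its $\nu$-mean is $P_X(K_k^c)\le2e^{-T_k^2}$. Since $D\le(1+D)(1-e^{-D})$, Cauchy–Schwarz gives
$$\mathbb E(Q+P)\bigl[(\psi-\psi^k)^2+U^2(1-\chi_k)\bigr]\le\frac{C\ell^4e^{-T_k^2/2}}{t(1-t)}.\tag{12}$$

*Step 2: a multiscale representation.* Fix $k$ and restrict to $|y|\le T_k$. Let $\Lambda_k=\ell T_k^2$, let $s_*$ be the least integer with $2^{s_*}\ge4\sqrt r\Lambda_k$, and put $\tau_s=2^{s_*-s}$ for $0\le s\le s_*$.

Let $\mathcal A_s$ be the dyadic partition of $K_k$ into $2^{sr}$ cubes, with $P_X$-null cubes discarded. If $x_A$ is the center of $A\in\mathcal A_s$, then
$$T_k|H(x)-H(x_A)|\le\tau_s/4\qquad(x\in A).\tag{13}$$
Set $\beta_A=\log P_X(A)$ and $w_A=\log\mathbb E_X[e^{-\phi(X)}\mid X\in A]$. By (11), $|w_A|\le C_r\Lambda_k^2M$. Define $F_{s_*}=\psi^k$ and, for $s<s_*$,
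$$F_s(y)=\tau_s\log\sum_{A\in\mathcal A_s}\exp\frac{\beta_A+w_A+\langle H(x_A),y\rangle}{\tau_s}.$$
Both $F_s$ and $\psi^k$ lie within $\tau_s(\frac14+sr\log2)$ of $\max_{A\in\mathcal A_s}\{\beta_A+w_A+\langle H(x_A),y\rangle\}$. Hence
$$|F_s-F_{s-1}|\le C_r\tau_ss_*.\tag{14}$$

Each $F_s$ has the form (7), with $\tau=\tau_s$, offsets $\beta_A/\tau_s$ and $\kappa=s+4$. Its random parameter consists of the following blocks.

1. The scalars $w_A/\tau_s$, for $A\in\mathcal A_s$. Each has feature $1$ in its own summand.
2. For each cube $A'$ of level $u\le s$ with parent $A''$, the vector $T_k(H(x_{A'})-H(x_{A''}))/\tau_s$. For the root we use $T_kH(0)/\tau_s$. Each vector has norm at most $2^{s-u}$, and has feature $y/T_k$ in the summands $A\subseteq A'$.
3. When $s=s_*$, one further block for each $A$. The $A$-th summand of $\psi^k$ has an extra factor, namely the moment generating function of $H(X)-H(x_A)$ under the normalized measure $\mathbf 1_Ae^{-\phi}P_X$. By (13), (N1) and (N3) with $\epsilon=2T_k$, its logarithm is linear in a parameter of norm at most $2$, with squared feature norm at most $4/3$.

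The series in item 3 converge uniformly, at a deterministic geometric rate. We may therefore truncate them, apply Lemma 4, and pass to the limit. Counting the blocks, we can take
$$J=C_rs_*2^{sr}+\sum_{u\le s}2^{ur}4^{s-u}\le C_rs_*2^{s\bar r}.\tag{15}$$
The vector blocks enter only through their squared norms, so $J$ does not depend on $d$.

*Step 3: the main term.* Take $k=0$. Apply Lemma 4 to $\chi_0(F_s-F_{s-1})$, concatenating the two parameters. By (8), (9) and (14), we can take $B=C_r\tau_ss_*$. Since $\bar r\ge2$, we have $\tau_s2^{s\bar r/2}\le2^{s_*\bar r/2}$. Summing over $s$ gives
$$|\mathbb E(Q-P)[\chi_0(\psi^0-F_0)]|\le C_rs_*^{5/2}\Lambda_0^{\bar r/2}n^{-1/2}.\tag{16}$$
The function $F_0$ is affine, with slope at most $\ell$ and intercept at most $C_r\Lambda_0^2M$ in absolute value. Since $\operatorname{Var}_P\chi_0\le2e^{-T_0^2}$,
$$|\mathbb E(Q-P)[\chi_0F_0]|\le C_r\bigl(\ell+\Lambda_0^2e^{-T_0^2/2}\bigr)n^{-1/2}.\tag{17}$$

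*Step 4: the tails.* We have
$$\psi-\chi_0\psi^0=\sum_{k\ge0}\bigl[\chi_k(\psi^{k+1}-\psi^k)+(\chi_{k+1}-\chi_k)\psi^{k+1}\bigr],\tag{18}$$
and the partial sums are dominated by $2U$. Represent $\psi^{k+1}$ as in Step 2. In this representation $N$, $J$ and $e^\kappa$ are at most $\Lambda_{k+1}^{C_r}$, with $C_r$ independent of $A_0$.

The set $K_k$ is a union of cubes of the finest partition of $K_{k+1}$. Hence $\psi^{k+1}-\psi^k=D(\hat\theta,\cdot)$, where $D(\theta,y)=\log(1+Z_{\rm out}/Z_{\rm in})$ and $Z_{\rm in},Z_{\rm out}$ are the parts of the sum (7) inside and outside $K_k$.

Let $\zeta=\max_j|\langle\xi,\Phi_j(y)\rangle|$. For $v\le1$,
$$0\le D(\theta+\sqrt v\xi,y)\le e^{2\zeta}D(\theta,y),\qquad\mathbb Ee^{4\zeta}\le2Ne^{8\kappa}.$$
The weight vectors $p$ of the full sum and of $Z_{\rm in}$ are at total variation distance $1-e^{-D}\le D$. By (8), $|\Delta D|\le4\kappa D$.

These estimates and (12) allow us to apply Lemma 4 to the first summand in (18) with
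$$B^2=\Lambda_{k+1}^{C_r}e^{-T_k^2/2}/(t(1-t)).$$
By (8), (9) and (12), the same choice works for the second summand. For $A_0$ large enough in terms of $r$, we obtain
$$|\mathbb E(Q-P)[\psi-\chi_0\psi^0]|\le\frac{\sum_k\Lambda_{k+1}^{C_r}e^{-T_k^2/4}}{\sqrt{nt(1-t)}}\le\frac{C_r}{\sqrt{nt(1-t)}},$$
and the right side of (17) is at most $C_r\ell/\sqrt n$.

Finally, $\Lambda_0=A_0^2\ell\log\ell$ and $s_*\le C_r\log\ell$. Add the last display to (16) and (17), and integrate over $t$ in (10). ∎

**Proof of Theorem 1.** Let
$$D_\lambda=\sup_G|V_\lambda(G-m_G,Q)-V_\lambda(G-m_G,P)|,$$
where $G$ ranges over all $L$-Lipschitz maps. Apply Proposition 5 to $X/a$, $Y/b$ and $H(x)=2b(G(ax)-m_G)/\lambda$. It shows that $2\mathbb ED_\lambda$ is at most the second term of (5).

By (4) and the optimality of $G_n$, every fixed $G\in\mathcal G$ satisfies
$$\mathcal L(P_{G_n},P)-\mathcal L(P_G,P)\le2\langle m_{G_n}-m_G,\bar Q-\bar P\rangle+2D_\lambda.\tag{19}$$
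The term with $m_G$ has mean zero. Comparing $G_n$ with the zero map in (3) gives $|m_{G_n}-\bar Q|^2\le Q|y|^2$, so $\mathbb E|m_{G_n}|^2\le4b^2$. Since $\mathbb E|\bar Q-\bar P|^2\le b^2/n$, (5) follows.

Now let $\lambda\le\lambda':=2Lab\,n^{-1/\bar r}$, and put $\ell'=2+n^{1/\bar r}$. Given any coupling, resample $X$ from $P_X$ within its cell of a grid of side $a/\ell'$. The new mutual information is at most the entropy of the cell index. That index is an integer vector with second moment at most $C_r\ell'^2$, so its entropy is at most $C_r\log\ell'$. Consequently
$$0\le V_\lambda(G,\nu)-V_{\lambda'}(G,\nu)\le2\sqrt r\,La\,\nu|y|/\ell'+C_r\lambda'\log\ell'.$$
Thus $\mathbb ED_\lambda\le\mathbb ED_{\lambda'}+C_r\lambda'\log\ell'$, which gives the second claim. ∎

**Proof of Corollary 2.** We use the shrinking argument of Reshetova et al. (2021). If $\mathbb E|GX|^2>\nu|y|^2$, scaling $G$ down until equality holds strictly lowers the cost of every coupling. Hence $|G_n|^2\le Q|y|^2$, and it suffices to compare with generators satisfying $|G|\le b$.

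On the event $Q|y|^2\le4b^2$, inequality (19) holds with $L=2b$, and its first term is at most $6b|\bar Q-\bar P|$. The complementary event has probability at most $(2e^{-4})^n$. On it, $\mathcal E(G_n)\le2Q|y|^2+2b^2$ by (3), so by Cauchy–Schwarz it contributes at most $Cb^2/\sqrt n$. ∎

**Proof of Theorem 3.** We use pairs of atoms with slightly unequal masses, as Bartlett et al. (1998) do for quantization. It suffices to treat uniform $X$, because the coordinatewise Gaussian distribution function is $1$-Lipschitz.

Split $[0,1]^r$ into $N=m^r$ equal cubes $A_j$. Put $h=1/(16rm)$ and $g_j(x)=\min\{h,\operatorname{dist}(x,A_j^c)\}$. Then $g_j=h$ on at least $7/8$ of $A_j$, and the hypothesis reads $\lambda\log(N+1)\le h/16$.

Let $(e_{j,\pm})$ be an orthonormal basis of $\mathbb R^{2N}$, and put $\eta=\frac14\sqrt{N/n}$. For $\omega,\sigma\in\{\pm1\}^N$, define
$$G_\omega=\sum_jg_je_{j,\omega_j},\qquad P_\sigma(\{e_{j,\pm}\})=\frac{1\pm\eta\sigma_j}{2N}.$$
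Each $G_\omega$ is $1$-Lipschitz. Let $\mathcal G$ consist of all $\alpha G_\omega$ with $0\le\alpha\le1$. Write $\rho$ for the fraction of coordinates where $\omega$ and $\sigma$ differ. We claim that, for the target $P_\sigma$,
$$\mathcal E(\alpha G_\omega)\ge h\eta\rho/4.\tag{20}$$

By isometry, $c_1(\alpha G_\omega)\in[0,h^2]$ does not depend on $\omega$. Define a label $K$ by $K=j$ if $Y=e_{j,\omega_j}$ for some $j$, and $K=0$ otherwise. With $g_0=0$, data processing gives
$$V_\lambda(\alpha G_\omega,P_\sigma)=\sup\{2\alpha\,\mathbb Eg_K(X)-\lambda I(X;K)\},$$
where the supremum is over couplings of $X$ and $K$. The right side is concave in the law of $K$ and invariant under permutations of the labels $1,\dots,N$. Let $v_\alpha(s)$ be its value at the law $(1-s,s/N,\dots,s/N)$, and put $s_0=(1+\eta)/2\le5/8$. Averaging over permutations gives
$$V_\lambda(\alpha G_\omega,P_\sigma)\le v_\alpha(s_0-\eta\rho),\qquad V_\lambda(\alpha G_\sigma,P_\sigma)=v_\alpha(s_0).$$
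For $s\le7/8$, each label $j$ can be placed inside $\{g_j=h\}$. Since $I(X;K)\le\log(N+1)$,
$$2\alpha hs-h/16\le v_\alpha(s)\le2\alpha hs.$$

If $\alpha\ge1/4$, concavity shows that the slope of $v_\alpha$ on $[0,5/8]$ is at least $4(v_\alpha(7/8)-v_\alpha(5/8))\ge h/4$. Comparison with $\alpha G_\sigma$ gives (20). If $\alpha<1/4$, comparison with $G_\sigma$ gives
$$\mathcal E(\alpha G_\omega)\ge\tfrac32hs_0-h/16-h^2\ge h/4,$$
so (20) holds again.

Flipping one coordinate of $\sigma$ changes the law of the sample by relative entropy at most $3n\eta^2/N=3/16$, and hence by total variation less than $1/2$. For uniformly random $\sigma$, every estimator therefore has $\mathbb E\rho\ge1/4$. By (20), its average error is at least $h\eta/16$, which is the stated bound. ∎

## 4 Fast Rates for the Sinkhorn W2GAN

In Theorem 3 the target is far from the model. In this section we show that the Sinkhorn W2GAN converges faster when the approximation error $S^*=\inf_{G\in\mathcal G}S_\lambda(P_G,P)$ is small. We use the Poincaré inequality
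$$\operatorname{Var}_\mu F\le L^2\int|\nabla F|^2d\mu\qquad\text{for all smooth }F.\tag{21}$$
It holds for $\mu=P_G$ whenever $G$ is $L$-Lipschitz and $X$ is standard Gaussian or uniform on $[0,1]^r$. Let $N(\epsilon)$ be the least number of Borel sets of diameter at most $\epsilon$ that cover the support of $P$.

**Theorem 6.** *Suppose that $P$ and all $P_G$, $G\in\mathcal G$, are supported in a compact set $\Omega$ of diameter $R$, and that every $P_G$ satisfies (21). Put $\ell=2+(L^2+R^2)/\lambda$. Then the Sinkhorn W2GAN satisfies*
$$\mathbb E\,\mathcal E(G_n)\le2\sqrt{S^*B_n}+B_n,\qquad B_n=\frac{C\lambda\ell^3}{n}\,N\Bigl(\tfrac1{16}\sqrt{\lambda/\ell}\Bigr).$$

The target needs neither a density nor a connected support, and $\mathcal G$ need not be convex. When the model contains the target, the exponent of $1/\lambda$ can be determined up to an additive constant.

**Theorem 7.** *Let $\mathcal G$ be any set of $L$-Lipschitz maps, and suppose $P=P_{G^*}$ for some $G^*\in\mathcal G$. Put $\ell=2+L^2/\lambda$. If $X$ is uniform on $[0,1]^r$, the Sinkhorn W2GAN satisfies*
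$$\mathbb E\,S_\lambda(P_{G_n},P)\le C_r\frac{\lambda\,\ell^{r/2+6}}{n}.$$
*If $X$ is standard Gaussian, the same holds with $\ell\log(n\ell)$ in place of $\ell$. In either case, no estimator with values in $\mathcal G$ satisfies such a bound in general with $r/2+6$ replaced by an exponent smaller than $r/2$.*

For these latent distributions, this improves the rate $n^{-1/2}$ of Luise et al. (2020) and removes their smoothness assumption. It does not follow from a bound on $S_\lambda(P,Q)$ by the triangle inequality, which fails for $\sqrt{S_\lambda}$ (Lavenant et al., 2024).

### 4.1 Proofs of Theorems 6 and 7

By scaling, assume $\lambda=1$, and write $S=S_1$. Until the proof of Theorem 7, all measures are supported in $\Omega$, and we set $\ell=2+L^2+R^2$ and $\epsilon=1/(4\sqrt\ell)$.

We use the embedding of Feydy et al. (2019), whose geometry was developed by Lavenant et al. (2024). Let $k(x,y)=e^{-|x-y|^2}$, and give signed measures the Hilbert norm $\|\alpha\|_k^2=\iint k\,d\alpha\,d\alpha$. The optimal coupling of $\mu$ with itself has the form $\pi_\mu=k\,\alpha_\mu\otimes\alpha_\mu$ for a positive measure $\alpha_\mu$. With $u_\mu=\int k(\cdot,x)\,d\alpha_\mu(x)$, we have
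$$\mu=u_\mu\alpha_\mu,\qquad\|\alpha_\mu\|_k=1,\qquad W^2_{2,1}(\mu,\mu)=-2\mu(\log u_\mu).$$
Cauchy–Schwarz gives $u_\mu\le1$. Put $\delta(\mu,\nu)=\|\alpha_\mu-\alpha_\nu\|_k$.

For a positive measure $\alpha$ and $y\in\Omega$, let $\alpha^y$ be the probability measure proportional to $k(\cdot,y)\alpha$. Define
$$M_\alpha^y(z)=\int e^{2\langle x-y,z\rangle}d\alpha^y(x)=e^{|z|^2}\frac{\int k(x,y+z)\,d\alpha(x)}{\int k(x,y)\,d\alpha(x)}.$$
Since $2R\epsilon\le1/2$, property (N1) applies to these functions.

**Lemma 8.** *For any $\mu,\nu$, with $\delta=\delta(\mu,\nu)$,*
$$\nu\bigl[(u_\mu/u_\nu-1)^2\bigr]\le\delta^2,\qquad\int\|M^y_{\alpha_\mu}-M^y_{\alpha_\nu}\|_\epsilon^2\,d\nu(y)\le C\delta^2.$$

*Proof.* Let $k_0(x)$ be the multiple of $e^{-2|x|^2}$ for which $k(x,y)=\int k_0(x-\zeta)k_0(y-\zeta)\,d\zeta$. Put $q_\mu=k_0*\alpha_\mu$. Then $u_\mu=k_0*q_\mu$ and $\int(q_\mu-q_\nu)^2=\delta^2$.

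Draw $(Y,Y')\sim\pi_\nu$ and set $Z=(Y+Y')/2+\xi/\sqrt8$, with $\xi$ an independent standard Gaussian vector. Then $Z$ has density $q_\nu^2$, and its conditional density given $Y=y$ is $k_0(y-\cdot)q_\nu/u_\nu(y)$. Thus $\vartheta=q_\mu/q_\nu-1$ satisfies $\mathbb E\vartheta(Z)^2=\delta^2$. Writing $w=u_\mu/u_\nu-1$, we have
$$\begin{aligned}(1+w(y))M^y_{\alpha_\mu}(z)-M^y_{\alpha_\nu}(z)&=e^{|z|^2}\frac{(u_\mu-u_\nu)(y+z)}{u_\nu(y)}\\&=\mathbb E\Bigl[\vartheta(Z)\,e^{2\langle Y'-y,z\rangle}e^{\sqrt2\langle\xi,z\rangle-|z|^2}\Bigm|Y=y\Bigr].\end{aligned}\tag{22}$$
At $z=0$ this reads $w(y)=\mathbb E[\vartheta(Z)\mid Y=y]$, which proves the first claim.

For any square-integrable $F$, the Hermite expansion gives
$$\mathbb E\bigl[F(\xi)e^{\langle\xi,z\rangle-|z|^2/2}\bigr]=\sum_j\langle c_j,z^{\otimes j}\rangle,\qquad\sum_jj!\,|c_j|^2=\mathbb EF(\xi)^2.$$
By Cauchy–Schwarz, $\sum_j|c_j|(\sqrt2\epsilon)^j\le e^{\epsilon^2}(\mathbb EF^2)^{1/2}$. Apply this conditionally on $(Y,Y')$. The $\|\cdot\|_\epsilon$ norm of (22) is then at most $e^{1/2+\epsilon^2}\,\mathbb E[\vartheta(Z)^2\mid Y=y]^{1/2}$. The second claim follows because $\|w(y)M^y_{\alpha_\mu}\|_\epsilon\le2|w(y)|$. ∎

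Let $f,g$ be the potentials of $(\mu,\nu)$, and put $\varphi=f+\log u_\mu$ and $v=g+\log u_\nu$, normalized by $\nu v=0$. By Section 2.2, $v$ is the gradient of $S(\mu,\cdot)$ at $\nu$.

The next proposition bounds this gradient by the loss itself. This is the mechanism behind the optimistic rates of Srebro et al. (2010) for smooth losses. Poincaré-type inequalities were previously used to control entropic potentials by Stromme (2023) and González-Sanz et al. (2026). The inequality $S\ge\delta^2/2$ is due to Feydy et al. (2019).

**Proposition 9.** *For all $\mu,\nu$ we have $S(\mu,\nu)\ge\delta(\mu,\nu)^2/2$. If $\mu$ satisfies (21), then for every $\nu$,*
$$S(\mu,\nu)\le C\ell^3\delta(\mu,\nu)^2,\tag{23}$$
$$\int\|v(y+\cdot)\|_\epsilon^2\,d\nu(y)\le C\ell^3S(\mu,\nu).\tag{24}$$

*Proof.* Let $\pi$ be the optimal coupling, and put $\tilde\pi=k\,\alpha_\mu\otimes\alpha_\nu$ and $\Gamma(x,y)=\varphi(x)+v(y)$. Then $\pi=e^\Gamma\tilde\pi$, $S=\pi\Gamma$, and $\tilde\pi$ has mass $1-\delta^2/2$. Hence
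$$\pi(e^{-\Gamma}-1+\Gamma)=S-\delta^2/2.$$
The integrand is nonnegative, which proves the first claim.

The marginal equation shows that $g$ oscillates by at most $R^2$ on $\Omega$. The density of $\pi$ with respect to $\mu\otimes\nu$ is therefore at most $e^{2R^2}$, and so $\Gamma\le3R^2$. Since $e^{-s}-1+s\ge s^2/(2+s_+)$ for all real $s$,
$$\pi(\Gamma^2)\le(2+3R^2)S.$$

Let $(Z,Y)\sim\pi$. The conditional law of $Y$ given $Z=x$ is proportional to $e^gk(x,\cdot)\nu$, and is defined for every $x\in\mathbb R^d$. The function $F(x)=\mathbb E[v(Y)\mid Z=x]$ satisfies
$$\nabla F(x)=2\operatorname{Cov}(v(Y),Y\mid Z=x),\qquad|\nabla F(x)|^2\le R^2\operatorname{Var}(v(Y)\mid Z=x).$$
The law of total variance and (21) give
$$\nu(v^2)\le(1+L^2R^2)\,\mathbb E\operatorname{Var}(v(Y)\mid Z)\le(1+L^2R^2)\,\pi(\Gamma^2).$$
As $\varphi=\Gamma-v$, we conclude that
$$\mu(\varphi^2)+\nu(v^2)\le C\ell^3S.\tag{25}$$

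The marginals of $\tilde\pi$ are $(u_\nu/u_\mu)\mu$ and $(u_\mu/u_\nu)\nu$. Also $\tilde\pi\Gamma\le\tilde\pi(e^\Gamma-1)=\delta^2/2$. By Lemma 8, used in both directions, and (25),
$$S\le\delta^2/2+\mu[(1-u_\nu/u_\mu)\varphi]+\nu[(1-u_\mu/u_\nu)v]\le\delta^2/2+C\delta\sqrt{\ell^3S}.$$
This proves (23).

For (24), put $\gamma=e^f\mu$. Then
$$v(y+z)=v(y)+\log M^y_{\alpha_\nu}(z)-\log M^y_\gamma(z).$$
By (N1),
$$\|v(y+\cdot)\|_\epsilon\le|v(y)|+3\|M^y_{\alpha_\nu}-M^y_{\alpha_\mu}\|_\epsilon+C\,\mathrm{TV}(\gamma^y,\alpha_\mu^y).$$
The first two terms are controlled in $L^2(\nu)$ by (25), Lemma 8 and $\delta^2\le2S$. For the third, $\gamma^y$ is the conditional law of $\pi$ given $y$, so
$$\int\mathrm{KL}(\gamma^y\|\alpha_\mu^y)\,d\nu(y)=S+\nu\Bigl(\log\frac{u_\mu}{u_\nu}\Bigr)\le S+\log(1-\delta^2/2)\le S.$$
Pinsker's inequality completes the proof. ∎

**Lemma 10.** $\mathbb E\,\delta(P,Q)^2\le eN(1)/n$.

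*Proof.* Using $1-s\le-\log s$, and then Jensen's inequality under $\pi_Q$,
$$\delta(P,Q)^2=2Q(1-u_P/u_Q)\le2Q\bigl(\log(u_Q/u_P)\bigr)\le\log\|u_P^{-1}Q\|_k^2\le\|u_P^{-1}Q\|_k^2-1.$$
Expanding the square shows that the right side has mean $(P(u_P^{-2})-1)/n$. On a set $A$ of diameter at most $1$, we have $u_P\ge\alpha_P(A)/e$. Summing over a partition into $N(1)$ such sets gives $P(u_P^{-2})=\int u_P^{-1}d\alpha_P\le eN(1)$. ∎

**Proof of Theorem 6.** Partition the support of $P$ into $N(\epsilon/4)$ sets $A$ of diameter at most $\epsilon/4$. Discard the null sets and choose points $y_A\in A$. By (N2) and (N3), any function $v$ as in Proposition 9 satisfies, for $y\in A$,
$$v(y)=\langle\theta_A,\Phi_A(y)\rangle,\qquad\Phi_A(y)=\bigl((2(y-y_A)/\epsilon)^{\otimes j}\bigr)_{j\ge0},\qquad|\theta_A|\le\inf_{y'\in A}\|v(y'+\cdot)\|_\epsilon.$$
Define
$$\Xi^2=\sum_A\frac{|(Q-P)(\Phi_A\mathbf 1_A)|^2}{P(A)},\qquad\text{so that}\qquad\mathbb E\,\Xi^2\le\frac{4N(\epsilon/4)}{3n}.$$
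The variable $\Xi$ does not depend on $v$, and Cauchy–Schwarz gives
$$|(Q-P)v|\le\Xi\Bigl(\int\|v(y+\cdot)\|_\epsilon^2\,dP(y)\Bigr)^{1/2}.$$

Fix $G$, and let $s(t)=S(P_G,\nu_t)$ with $\nu_t=(1-t)P+tQ$. Then $s'(t)=(Q-P)v_t$, where $v_t$ is the gradient at $\nu_t$. Since $P\le\nu_t/(1-t)$, (24) gives
$$|s'(t)|\le C\ell^{3/2}\,\Xi\sqrt{s(t)/(1-t)}.$$
Integrate the derivative of $\sqrt{s+\eta}$ and let $\eta\downarrow0$. Simultaneously for all $G\in\mathcal G$,
$$\Bigl|\sqrt{S(P_G,Q)}-\sqrt{S(P_G,P)}\Bigr|\le C\ell^{3/2}\,\Xi.$$
The optimality of $G_n$ now gives $\sqrt{S(P_{G_n},P)}\le\sqrt{S^*}+2C\ell^{3/2}\Xi$. Squaring and taking expectations proves the theorem. ∎

**Proof of Theorem 7.** We begin with a deterministic inequality. Suppose $\mu,P,Q$ are supported in a set of diameter $R$, both $\mu$ and $P$ satisfy (21), and $S(\mu,Q)\le S(P,Q)+\eta$ with $\eta\ge0$. Put $\ell_R=2+L^2+R^2$. Proposition 9 and the triangle inequality for $\delta$ give
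$$S(\mu,P)\le C\ell_R^3\bigl(S(\mu,Q)+\delta(P,Q)^2\bigr)\le C\ell_R^6\bigl(\delta(P,Q)^2+\eta\bigr).\tag{26}$$

Translate so that $G^*(0)=0$, and write the samples as $G^*(X_i)$. By (3),
$$|m_{G_n}-\bar Q|^2\le S(P_{G_n},Q)\le S(P,Q)\le2L^2\Bigl(r+\frac1n\sum_i|X_i|^2\Bigr).\tag{27}$$

*Uniform latent variable.* By (27) and the Lipschitz property, $P_{G_n}$, $P$ and $Q$ lie in a ball of radius $C_rL$. Also $N(1)\le C_r\ell^{r/2}$. The bound follows from (26) with $\eta=0$ and Lemma 10.

*Gaussian latent variable.* Choose $T=C_r\sqrt{\log(n\ell)}$ so that $\Pr(|X|>T)$ and $\mathbb E(|X|-T)_+^2$ are both at most $(n\ell)^{-3}$. Let $\tilde G$ be $G$ composed with the projection onto the ball of radius $T$. Then $P_{\tilde G}$ satisfies (21), and $W_2(P_G,P_{\tilde G})\le L(n\ell)^{-3/2}$. Let $\tilde P$ and $\tilde Q$ be the population and empirical laws of the points $\tilde G^*(X_i)$.

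On the event $\max_i|X_i|\le T$, we have $\tilde Q=Q$. On this event, (27) places $P_{\tilde G_n}$, $\tilde P$ and $\tilde Q$ in a ball of radius $C_rLT$. By (2) and (3), replacing $P_{G_n}$ or $P$ by its projected version changes each relevant divergence by at most
$$C_rL^2T(n\ell)^{-3/2}\le C_r/n.$$
We can therefore apply (26) to the projected measures, with $\eta=C_r/n$ and $\ell_R\le C_r\ell T^2$. The support of $\tilde P$ is covered by $C_r(\ell T^2)^{r/2}$ sets of diameter $1$. By Lemma 10, this event contributes at most $C_r(\ell T^2)^{r/2+6}/n$.

The complementary event has probability at most $(n\ell)^{-2}$. By (3), (27) and Cauchy–Schwarz, it contributes at most $C_r/n$.

*Lower bound.* Take the class $\{G_\omega\}$ from the proof of Theorem 3, and the target $P_{G_\sigma}$ with $\sigma$ uniformly random. Let $n=\lfloor m^r/2\rfloor$ and $\lambda=(m\log m)^{-2}$. At least half of the cubes contain no $X_i$, and their signs remain uniform given the data and the $X_i$. Every estimator therefore has $\mathbb E\rho\ge1/4$.

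If $\omega_j\ne\sigma_j$, the atom $he_{j,\sigma_j}$ has target mass at least $7/(8m^r)$ and lies at distance at least $h$ from the support of $P_{G_\omega}$. Hence $W_2^2(P_{G_\omega},P_{G_\sigma})\ge\frac78h^2\rho$. Resampling within latent cells of diameter $\sqrt\lambda$ bounds each self-transport cost by $C_r\lambda\log(1/\lambda)$.

For large $m$, the average Sinkhorn error is thus at least
$$\tfrac7{32}h^2-C_r\lambda\log(1/\lambda)\ge\lambda.$$
An upper bound with exponent smaller than $r/2$ would be $o(\lambda)$ along this sequence, even with logarithmic factors. ∎

## 5 Conclusion

The generalization error of entropy-regularized GANs with Lipschitz generators can be bounded using only the latent dimension and the scales of the problem. We have determined the best such bound up to logarithmic factors. For the Sinkhorn loss, a well-specified model is learned at rate $1/n$, up to logarithms in the Gaussian case, with a constant polynomial in $1/\lambda$. We have not tracked the constants $C_r$, and the exact exponent in Theorem 7, which lies between $r/2$ and $r/2+6$, remains open.
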